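# An accuracy-based metric between representations: sharp stability for log-concave features in every dimension $k\ge3$

Claude

*Autonomous unpublished manuscript*

## Abstract

Representations are judged by the accuracy of linear classifiers, but they are compared by linear alignment. We prove that the two viewpoints agree when one of the representations is well spread. Let $\phi$ be a centered log-concave representation of dimension $k\ge 3$, and let $\psi$ be an arbitrary representation of any finite dimension. Suppose that on every binary task, the best linear classifiers (without intercept) on $\phi$ and $\psi$ have accuracies within $\varepsilon$, where $\varepsilon$ is below an absolute constant. Then one linear map converts *every* linear classifier on $\phi$ into a classifier on $\psi$ that agrees with it on all but an $O(\varepsilon\log(1/\varepsilon))$ fraction of inputs. The constant does not depend on the dimensions, and the rate is optimal for Gaussian $\phi$ in every dimension $k\geq 3$. For such pairs, the worst-case accuracy gap is polynomially equivalent to the unregularized GULP distance, once $\psi$ may be rescaled input by input. The linear map need not exist if $k=2$ or if $\phi$ is unrestricted.

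## 1 Introduction

A pretrained network is usually evaluated by freezing its representation, fitting a linear classifier, and reporting the accuracy [AB16]. Two networks are usually compared by looking for a linear map between their representations, as in CCA and model stitching [BNB21]. Boix-Adserà, Lawrence, Stepaniants and Rigollet [BLSR22] proposed to connect the two practices by defining similarity through all downstream tasks at once. Their GULP distance does this for ridge regression. They report that it does not capture the behavior of logistic probes, and they leave classification open. *If two representations are equally accurate on every classification task, must they be linearly related?*

For least squares, the analogous question is one of linear algebra, because the fitted predictor is linear in the labels. Accuracy sees only signs. It controls neither the logits nor the moments of the features, and the best classifier need not depend linearly on the task. A useful answer must also not deteriorate with the width of the networks.

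**Our contributions.** We study the largest gap $\Delta(\phi,\psi)$ in optimal linear-probe accuracy over all binary tasks, for probes without intercept. We assume that $\phi$ has dimension $k\ge3$ and is *round*, a condition on its six-dimensional marginals that every centered log-concave law satisfies. We assume nothing about $\psi$.

- If $\Delta\le\varepsilon$ is small, one linear map transfers all probes with error $O(\varepsilon\log(1/\varepsilon))$. The constants depend only on the roundness of $\phi$ (Thm 1, with a one-sided version in Thm 2).
- For centered log-concave $\phi$, the gap $\Delta$ is polynomially equivalent to GULP at $\lambda=0$, modulo a scalar gain on each input (Thm 3).
- The logarithm is necessary, already for Gaussian $\phi$ (Thm 4). Neither roundness nor $k\ge3$ can simply be dropped (Prop. 2).

**Related work.** Unregularized GULP vanishes exactly on linearly equivalent representations [BLSR22]. Later prediction-based comparisons treat quadratic readouts [HLW24] and kernel ridge regression [MS25].

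Identifiability theory derives linear equivalence from equality of predictive distributions [RMK21]. That conclusion is unstable in KL divergence [NMDG25] and stable when the logits are close in mean square [NMG+26]. Linear representations emerge empirically from multi-task classification [JF23]. They have been derived for classifiers that output posterior probabilities under observation noise [VBR25], and for trained readouts that are stable across training sets [UDO26]. These theorems use real-valued outputs or a training rule, whereas our hypothesis concerns only optimal accuracies.

Theorem 1 is a stability version of the fundamental theorem of projective geometry; see [KLOS23] for a probabilistic version over finite fields. The proof borrows von Staudt's construction of addition, Hyers' doubling argument [Hye41], Campanato's iteration over scales [Cam63], and Gaussian linearity testing [BLR93, KM13]. Its last step is modeled on Maurey's extension theorem [Mau74] and has to avoid an obstruction found by Kalton and Peck [KP79].

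**Outline.** Section 2 defines the accuracy gap, states the stability theorems, and compares the gap with GULP. Section 3 shows sharpness, and Section 4 concludes. The longer proofs are in Appendix A.

## 2 The accuracy gap

Let $X$ be a random input. A representation is a random vector $\phi=\phi(X)\in\mathbb R^k$ or $\psi=\psi(X)\in\mathbb R^\ell$. A task is a label $Y\in\{\pm1\}$ jointly distributed with $X$. We set $\operatorname{sign}0=0$ and write
$$\operatorname{dis}(f,f')=\mathbb P(\operatorname{sign}f\ne\operatorname{sign}f').$$

**Definition 1.** Let $\operatorname{err}_\phi(Y)=\inf_w\mathbb P(Y\,w\cdot\phi\le0)$. The *accuracy gap* is
$$\Delta(\phi,\psi)=\sup_Y\,\lvert\operatorname{err}_\phi(Y)-\operatorname{err}_\psi(Y)\rvert .$$

This is a pseudometric. It is unchanged when a representation is multiplied by an invertible matrix or by a positive function of the input. Appending features supported on a rare event changes it by at most the probability of that event. The next definition allows for these three operations.

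**Definition 2.** A *$\delta$-alignment* of $\psi$ to $\phi$ is a $k$-dimensional subspace $L\subseteq\mathbb R^\ell$ and a linear map $A:\mathbb R^\ell\to\mathbb R^k$, invertible on $L$, such that
$$\mathbb P(\psi\notin L)\le\delta\qquad\text{and}\qquad\sup_{w\neq0}\operatorname{dis}(w\cdot\phi,\;w\cdot A\psi)\le\delta .$$

Let $g$ denote a standard Gaussian vector. A *6-cone* is a set $\{y\in\mathbb R^k:(u_1\cdot y,\dots,u_6\cdot y)\in B\}$, where the $u_i$ are arbitrary vectors and $B$ is a Borel set invariant under positive scaling.

**Definition 3.** The representation $\phi$ is *$\kappa$-round* if, after an invertible linear change of coordinates, every 6-cone $K$ satisfies
$$\kappa^{-1}\,\mathbb P(g\in K)\le\mathbb P(\phi\in K)\le\kappa\,\mathbb P(g\in K).$$

We always work in these coordinates. In each of the following examples, $\kappa$ is independent of $k$.

- Centered elliptical laws with a density are $1$-round, however heavy their tails.
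- Centered log-concave densities are round with an absolute constant. After whitening, their marginals of dimension at most six are isotropic and log-concave. Such a marginal has density at least $c$ on a ball of radius $c$ about the origin, and at most $Ce^{-c|y|}$ everywhere (see [LV07]). Integrating along rays gives the claim.
- If $|\phi|\le1$, then $\phi+\sqrt\lambda\,g$, with independent noise $g$, is round with $\kappa$ depending only on $\lambda$. Its low-dimensional marginal densities lie between constant multiples of $e^{-|y|^2/\lambda}$ and $e^{-|y|^2/(4\lambda)}$.

Throughout, $c$, $C$ and $\varepsilon_0$ are positive constants that depend only on $\kappa$.

### 2.1 Structural properties

We begin with the easy direction.

**Proposition 1.** *If $\psi$ has a $\delta$-alignment to $\phi$, then $\Delta(\phi,\psi)\le2\delta$.*

*Proof.* Replacing $w$ by $A^\top w$ gives $\operatorname{err}_\psi\le\operatorname{err}_\phi+\delta$. Conversely, for each $v$ there is a $w$ with $v\cdot\psi=w\cdot A\psi$ on $\{\psi\in L\}$, and then $\operatorname{dis}(v\cdot\psi,w\cdot\phi)\le2\delta$. ∎

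Our main result is the converse.

**Theorem 1.** *Let $\phi\in\mathbb R^k$ be $\kappa$-round with $k\ge3$, and let $\psi\in\mathbb R^\ell$ be arbitrary. If $\Delta(\phi,\psi)\le\varepsilon$ for some $0<\varepsilon\le\varepsilon_0$, then $\psi$ has a $\delta$-alignment to $\phi$ with*
$$\boxed{\ \delta\le C\,\varepsilon\log(1/\varepsilon).\ }$$

In particular, if $\psi$ gives zero mass to every hyperplane through the origin, a gap below the fixed constant $\varepsilon_0$ forces $\ell=k$. We deduce Theorem 1 from a one-sided statement, in which $\phi$ may be arbitrarily wider than $\psi$.

**Theorem 2.** *Let $\phi\in\mathbb R^k$ be $\kappa$-round, let $\psi\in\mathbb R^\ell$ with $\ell\ge3$, and let $0<\varepsilon\le\varepsilon_0$. Suppose that for every $v\ne0$ there is a unit vector $w$ with $\operatorname{dis}(v\cdot\psi,w\cdot\phi)\le\varepsilon$. Then there is an injective linear map $T:\mathbb R^\ell\to\mathbb R^k$ such that*
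$$\sup_{v\ne0}\operatorname{dis}(v\cdot\psi,\;Tv\cdot\phi)\le C\varepsilon\log(1/\varepsilon).$$

Theorem 2 is proved in Appendices A.1–A.4, and Theorem 1 in Appendix A.5. Here is the idea.

Two positive logits have a positive sum. This forces the map $v\mapsto w$ to send planes to within $O(\sqrt\varepsilon)$ of planes, and hence to be nearly linear on each three-dimensional subspace. Double counting the misclassified inputs improves the error to $O(\varepsilon)$ on average. Zooming in on a given probe then costs $O(\varepsilon)$ at each of $O(\log(1/\varepsilon))$ scales.

The three-dimensional maps glue into an almost additive map on $\mathbb R^\ell$. This alone is not enough, since the distance from an almost additive map to the linear maps can grow like $\log\ell$ [KP79]. We exclude this by evaluating Gaussian combinations of probes on individual inputs.

### 2.2 Comparison with GULP and CCA

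Let $P_\phi$ be the orthogonal projection of $L^2(P_X)$ onto the span of the coordinates of $\phi$. At $\lambda=0$, the supremum that defines GULP is
$$d_0(\phi,\psi)=\sup_{\|\eta\|_2\le1}\|P_\phi\eta-P_\psi\eta\|_2 .$$
For spans of equal dimension, $1-d_0^2$ is the smallest squared (uncentered) canonical correlation. The trace formula of [BLSR22] computes the Hilbert–Schmidt norm of $P_\phi-P_\psi$, which bounds this supremum from above and corresponds to an average over tasks [HLW24]. We use the supremum.

Accuracy ignores a gain on each input, so we define
$$d_*(\phi,\psi)=\inf\{d_0(\phi,\alpha\psi):\ \alpha=\alpha(X)\ge0,\ \alpha\psi\in L^2\}.$$

**Theorem 3.** *Let $\phi$ have a centered log-concave density on $\mathbb R^k$ with $k\ge3$, and let $\psi$ be arbitrary. Then $\Delta\le Cd_*^{2/3}$. Conversely, if $\Delta\le\varepsilon$ for some $0<\varepsilon\le\varepsilon_0$, then*
$$d_*^2\le C\varepsilon\log^3(1/\varepsilon).$$
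*All constants are absolute.*

*Proof.* See Appendix A.6. ∎

Thus, in this setting, matching accuracies force *every* canonical correlation to be close to one after rescaling, even if $\psi$ itself has no moments.

## 3 Sharpness

A small perturbation of one feature shows that the rate cannot be improved.

**Theorem 4.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. For every $k\ge3$ and $0<\varepsilon\le\varepsilon_0$, and $\phi\sim N(0,I_k)$, there is a representation $\psi\in\mathbb R^k$ with $\Delta(\phi,\psi)\le\varepsilon$ such that every linear map $A$ satisfies*
$$\sup_{w\ne0}\operatorname{dis}(w\cdot\phi,\;w\cdot A\psi)\ge c\,\varepsilon\log(1/\varepsilon).$$

*Proof.* See Appendix A.7. ∎

Next we examine the two assumptions on $\phi$.

**Proposition 2.** *There are pairs with $\Delta(\phi,\psi)=0$ that have no $\delta$-alignment for small $\delta$, both (a) with $\phi\sim N(0,I_2)$, and (b) in every dimension $k\ge3$ if $\phi$ need not be round.*

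*Proof.* Suppose that alignments $A_n$ exist with $\delta\to0$. Averaging over Gaussian $w$ and using (1) below shows that $\angle(A_n\psi,\phi)\to0$ in probability. A limit point $A\ne0$ of $A_n/\|A_n\|$ then satisfies $A\psi=\alpha\phi$ a.s. for a scalar function $\alpha\geq 0$. We rule this out in two examples.

(a) Let $t$ be the polar angle of $\phi$, and let $\psi$ be the unit vector of angle $t+\frac18\sin4t$. This homeomorphism of the circle permutes the half-circles, so $\Delta=0$. It fixes $t=0,\pi/4,\pi/2$, so by continuity $A$ is a scalar. It does not fix $t=\pi/8$, a contradiction.

(b) Let $X$ be uniform on $[0,1]$, and set $\phi=(X^j)_{0\le j<k}$ and $\psi=(e^{jX})_{0\le j<k}$. Nonzero probes on either representation realize exactly the labelings with at most $k-1$ sign changes, so $\Delta=0$. Both $\alpha$ and $X\alpha$ are polynomials in $e^X$. This forces $\alpha=0$, and hence $A=0$. ∎

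## 4 Conclusion

For a round representation of dimension at least three, the optimal accuracies on all binary tasks determine the features up to a linear map and a gain on each input. The optimal modulus of stability is $\varepsilon\log(1/\varepsilon)$, whatever the dimensions.

Our results concern population accuracies of optimal probes without intercept. They show that an alignment exists, but they do not give an efficient algorithm for finding it. Computing it from unlabeled samples, and treating probes with intercepts, are natural next questions.

## A Deferred proofs

### A.1 Preliminaries

Write $\angle(a,b)$ for the angle between two vectors, with value $\pi$ if exactly one of them is zero. Sheppard's formula states that
$$\operatorname{dis}(a\cdot g,b\cdot g)=\angle(a,b)/\pi. \tag{1}$$
For unit vectors $a,b$, roundness gives
$$c\,\angle(a,b)\le\operatorname{dis}(a\cdot\phi,b\cdot\phi)\le C\angle(a,b),\qquad \mathbb P(|a\cdot\phi|>t|b\cdot\phi|)\le C/t. \tag{2}$$
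The last bound holds because $a\cdot g/(b\cdot g)$ is a Cauchy variable with location and scale at most one in absolute value.

We use the following minimax theorem [Fan53]. If a real function $F(x,p)$ is convex in $x$ on a convex set, and linear in $p$ on a compact convex subset of Euclidean space, then $\inf_x\max_pF=\max_p\inf_xF$.

For an injective linear map $T$ on a space $V$, a *$T$-mean* is an average over $v\in V$ with $Tv$ uniform on the unit sphere of $TV$.

**Lemma 1.** *Let $S,T:V\to\mathbb R^k$ be injective linear maps with $\angle(Sv,Tv)\le\tau\le c$ for all $v\ne0$.*

*(a) After multiplying $T$ by a positive scalar, $T=(I+E)S$ with $\|E\|\le C\tau$.*

*(b) If $\dim V=3$, then $\sup_v\angle(Sv,Tv)$ is at most $C$ times its $S$-mean.*

*Proof.* Identify $V$ with $SV$. For orthonormal $a,b$, the inner product of $T(a+b)$ with $a-b$ shows that $|Tb|=(1+O(\tau))|Ta|$. Fix $a$ and scale so that $|Ta|=1$. Every vector is a combination of $a$ and some such $b$, which proves (a).

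By (a), the angle at a unit vector $v$ is comparable to $|Ev-(v\cdot Ev)v|$. The component of this vector in any fixed direction is a cubic polynomial on $S^2$, and all norms on such polynomials are equivalent. This proves (b). ∎

**A continuous choice of probes.** Assume the hypothesis of Theorem 2. By Fatou's lemma, a vector $w$ with error at most $\varepsilon$ at $v$ has error at most $2\varepsilon$ on a neighborhood of $v$. By (2), two unit vectors with error at most $2\varepsilon$ at the same $v$ are $C\varepsilon$-close. Combine these local choices by a partition of unity on the sphere, take the odd part, and normalize. This gives a continuous map $w:\mathbb R^\ell\setminus\{0\}\to S^{k-1}$ with
$$w(tv)=\operatorname{sign}(t)\,w(v),\qquad \operatorname{dis}(v\cdot\psi,\,w(v)\cdot\phi)\le C\varepsilon. \tag{3}$$

### A.2 Square-root stability in dimension three

In A.2 and A.3 all constants are absolute and $\eta>0$ is sufficiently small. An *$\eta$-system* consists of:

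- a finite measure $\mu$ and a map $\phi$ into $\mathbb R^k$, with $\mu(\phi\in K)\ge\mathbb P(g\in K)$ for every 6-cone $K$;
- real functions $h_v$ depending linearly on $v$ in a three-dimensional space $V$;
- a continuous map $w:V\setminus\{0\}\to S^{k-1}$ with $w(tv)=\operatorname{sign}(t)w(v)$, such that each set $\operatorname{Err}(v)=\{\operatorname{sign}h_v\ne\operatorname{sign}w(v)\cdot\phi\}$ has measure at most $\eta$.

By (3), each three-dimensional subspace of $\mathbb R^\ell$ gives a system with $\mu=\kappa\mathbb P$ and $\eta=O_\kappa(\varepsilon)$.

**Zooming.** Fix a unit vector $u$. Let $D$ multiply $u$ by $1/2$ and fix $u^\perp$. Replacing $(\mu,\phi,w)$ by
$$\big(2^j\mu,\ D^{-j}\phi,\ D^jw/|D^jw|\big)$$
gives a $2^j\eta$-system. Indeed, no sign changes, and $2^j$ times the $N(0,4^j)$ density dominates the $N(0,1)$ density. The map $D$ changes angles by a factor of at most two. In the chart $\chi(y)=y/(y\cdot u)-u$ it acts by $\chi(Dy)=2\chi(y)$.

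**Lemma 2.** *Every $\eta$-system admits an injective linear map $T:V\to\mathbb R^k$ with $\angle(w(v),Tv)\le C\sqrt\eta$ for all $v\ne0$.*

*Proof.* Put $\tau=\sqrt\eta$, and write $y\approx y'$ for $\angle(y,y')\le C\tau$.

*Cones are nearly preserved.* Let $v_3\neq0$ be a nonnegative combination of $v_1,v_2$, and put $w_i=w(v_i)$. The functions $h_{v_i}$ never have signs $(+,+,-)$. Hence the cone $\{y:w_1\cdot y>0,\ w_2\cdot y>0,\ w_3\cdot y<0\}$ has Gaussian measure at most $3\eta$.

If $\operatorname{conv}\{w_1,w_2,-w_3\}$ has distance $s$ from the origin, then within the span of the $w_i$ this cone contains a cap of angular radius $s/2$. Its measure is then at least $cs^2$, so $s\le C\tau$. It follows that whenever $\angle(w_1,w_2)$ is bounded away from $\pi$,
$$\operatorname{dist}\big(w_3,\operatorname{cone}(w_1,w_2)\big)\le C\tau. \tag{4}$$
If the angle is also bounded away from $0$, then by oddness $w$ maps $\operatorname{span}(v_1,v_2)$ to within $C\tau$ of $\operatorname{span}(w_1,w_2)$.

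*Coordinates.* By the intermediate value theorem and the Borsuk–Ulam theorem, there are $b_0,b_1,b_2$ whose images $e_i=w(b_i)$ are orthonormal. They form a basis by the previous paragraph. By (4) and continuity, we may rescale $b_1,b_2$ so that $w(b_0+b_i)\approx e_0+e_i$.

By (4), there are functions $f_1,f_2:[0,1]\to[0,1]$ fixing $0$ and $1$ with $w(b_0+sb_i)\approx e_0+f_i(s)e_i$. The vector $b_0+sb_1+tb_2$ lies in both $\operatorname{cone}(b_0+sb_1,b_2)$ and $\operatorname{cone}(b_0+tb_2,b_1)$, so
$$w(b_0+sb_1+tb_2)\approx e_0+f_1(s)e_1+f_2(t)e_2 .$$
Likewise, $b_1-b_2$ lies in $\operatorname{cone}(b_1,-b_2)$ and in $\operatorname{cone}(b_0+b_1,-b_0-b_2)$, so $w(b_1-b_2)\approx e_1-e_2$.

*Additivity.* Apply (4) to $b_0+(s+t)b_1=(b_0+sb_1+tb_2)+t(b_1-b_2)$. For $s+t\le1$ this gives
$$f_1(s+t)=f_1(s)+f_2(t)+O(\tau).$$
Taking $s=0$ gives $f_2=f_1+O(\tau)$. The bounded function $q(s)=f_1(s)-s$ therefore satisfies $q(2s)=2q(s)+O(\tau)$ for $s\le1/2$, and $q(1-s)=-q(s)+O(\tau)$. Hence $\sup|q|\le\frac12\sup|q|+C\tau$. With $Tb_i=e_i$, we conclude that $w(v)\approx Tv$ on the cone over the square $0\le s,t\le1$.

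*Extension.* Identify $V$ with $TV$. This cone contains a spherical cap of constant radius. Through any unit vector $v$ pass two great circles that cross at an angle bounded below and that each meet the cap in an arc of length bounded below. Thus $w(v)$ is within $C\tau$ of both planes, and hence of $\pm v$. The sign is constant by continuity, and it is positive on the cap. ∎

From now on identify $V$ with $TV\subseteq\mathbb R^k$. For unit $v\in V$ write
$$\hat w(v)=\frac{w(v)}{w(v)\cdot v}=v+\xi(v).$$
Then $\xi$ is odd, $\xi(v)\perp v$, $|\xi|\le C\sqrt\eta$, and $\xi(v)=w(v)-v+O(\eta)$.

**Lemma 3.** *For unit $v,v_0\in V$, we have $|\xi(v)-\xi(v_0)|\le C\sqrt{\eta|v-v_0|}+C\eta$.*

*Proof.* Zoom at $u=w(v_0)$, and put $\tau_j=\sqrt{2^j\eta}$. As long as $\tau_j\le c$, Lemma 2 gives maps $T_j$ with $\angle(D^jw(v),T_jv)\le C\tau_j$ for all $v$. Composing with a rotation through an angle at most $C\tau_j$, we arrange that $T_jv_0$ is a positive multiple of $u$. In particular, we may take $T_0$ to be the restriction of a rotation $R$ with $Rv_0=u$ and $\|R-I\|\le C\sqrt\eta$.

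By Lemma 1(a), after rescaling, $T_{j+1}=(I+E_j)DT_j$ with $\|E_j\|\le C\tau_j$. Evaluating at $v_0$ gives $E_ju\in\mathbb Ru$. So $E_j$ is block triangular for the decomposition $\mathbb Ru\oplus u^\perp$, and conjugation by $D^m$ multiplies its off-diagonal block by $2^{-m}$. Thus $\|D^mE_jD^{-m}\|\le C\tau_j$ for all $m\ge0$.

Moving all factors $D$ to the right and summing a geometric series gives $T_j=(I+F_j)D^jR$ with $\|F_j\|\le C\tau_j$. Therefore
$$\angle(D^jw(v),D^jRv)\le C\tau_j .$$

We may assume $|v-v_0|\le1/2$. Take the largest $j$ with $\tau_j\le c$ and $2^{-j}\ge2|v-v_0|$, so that $2^{-j}\le C(|v-v_0|+\eta)$. Then $|\chi(D^jRv)|\le1$, and the last display, read in the chart, gives $|w(v)-Rv|\le C2^{-j}\tau_j=C\sqrt{2^{-j}\eta}$. The lemma follows from
$$\xi(v)-\xi(v_0)=(w(v)-Rv)+(R-I)(v-v_0)+O(\eta).\qquad∎$$

### A.3 The sharp rate in dimension three

Choose a uniform plane $H\subset V$, a uniform orthonormal basis $(a,b)$ of $H$, and an independent uniform unit vector $v\in H$. Write $\omega=(a,b,v)$, and let $Q_H$ be the projection of $\mathbb R^k$ onto $H^\perp$. The *defect* of a field $\xi$ on the unit sphere of $V$ is
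$$\partial\xi(\omega)=Q_H\big[\xi(v)-(a\cdot v)\xi(a)-(b\cdot v)\xi(b)\big].$$
For a linear map $M:V\to\mathbb R^k$, the field $\xi_M(v)=Mv-(v\cdot Mv)v$ has zero defect.

**Lemma 4.** *For every continuous field $\xi$ with $\xi(v)\perp v$, there is an $M$ with $\|M\|\le C\|\xi\|_{L^1}$ and $\|\xi-\xi_M\|_{L^1}\le C\,\mathbb E|\partial\xi|$.*

*Proof.* The components of $\xi$ in $V$ and in $V^\perp$ have orthogonal defects, so we treat them separately. First let $\xi$ be either $V$-valued, in which case set $m=2$, or valued in a fixed line of $V^\perp$, in which case set $m=1$. In both cases $\mathbb E[Q_H\xi(v)\mid v]=\xi(v)/m$. Define
$$\Lambda_H\xi(v)=2\,\mathbb E[(a\cdot v)Q_H\xi(a)\mid H,v],\qquad \Gamma\xi(v)=m\,\mathbb E[\Lambda_H\xi(v)\mid v].$$
Then $\xi-\Gamma\xi=m\,\mathbb E[\partial\xi\mid v]$. On the unit circle of $H$, the function $\Lambda_H\xi$ is the $L^2$-projection of $Q_H\xi$ onto linear functions.

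The kernel of $\Gamma$ is continuous off $a=\pm v$ and bounded by $C/\sin\angle(a,v)$. Hence $\Gamma=\Gamma_1+\Gamma_2$, where $\Gamma_1$ has a continuous kernel and $\Gamma_2$ has arbitrarily small norm, both on $L^1$ and on continuous fields. So $\Gamma$ is compact on $L^1$, and every fixed point $\xi=(I-\Gamma_2)^{-1}\Gamma_1\xi$ is continuous.

We claim that the fixed points are the fields $\xi_M$ of the given type. The identity $\langle\xi,\xi\rangle=\langle\Gamma\xi,\xi\rangle$ reads $\mathbb E|Q_H\xi(v)|^2=\mathbb E|\Lambda_H\xi(v)|^2$. So the homogeneous extension of $Q_H\xi$ is linear on every plane $H$. For $m=1$ this makes $\xi$ linear.

For $m=2$ it makes $\xi$ odd, and we pass to the affine chart $v=e_0+se_1+te_2$. Modulo $v$, write $\xi=f e_1+f'e_2$. Along every line of direction $(\alpha,\beta)$, the function $\beta f-\alpha f'$ is affine. Expanding $(\alpha\partial_s+\beta\partial_t)^2(\beta f-\alpha f')=0$ in the sense of distributions gives
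$$f_{tt}=f'_{ss}=0,\qquad f_{ss}=2f'_{st},\qquad f'_{tt}=2f_{st}.$$
These equations force all third derivatives to vanish. Their solutions therefore form a space of dimension $12-4=8$. The fields $\xi_M$ with $M:V\to V$ traceless already form such a space, which proves the claim.

Since $\Gamma$ is compact, $I-\Gamma$ has closed range. The $L^2$-projection $\Pi$ onto its finite-dimensional kernel is bounded on $L^1$, so
$$\|\xi-\Pi\xi\|_{L^1}\le C\|\xi-\Gamma\xi\|_{L^1}\le C\,\mathbb E|\partial\xi| .$$
This settles both cases. For a general $V^\perp$-valued field, apply the scalar case to $g\cdot\xi$ and average over $g$. This gives the same constant, with $M=3\,\mathbb E[\xi(v)v^\top]$. ∎

**Lemma 5.** *Every $\eta$-system admits an injective linear map $T$ such that $\angle(w(v),Tv)$ is everywhere at most $C\sqrt\eta$ and has $T$-mean at most $C\eta$.*

*Proof.* Take $M$ from Lemma 4, so that $\|M\|\le C\sqrt\eta$. Put $\rho=\xi-\xi_M$ and $B=I+M:V\to\mathbb R^k$. Then
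$$\hat w(v)=(1-v\cdot Mv)Bv+\tilde\rho(v),\qquad\tilde\rho=\rho+O(\eta). \tag{5}$$
Since $B$ is nearly isometric and $|\rho|\le C\sqrt\eta$, it suffices to prove $\|\rho\|_{L^1}\le C\eta$ and take $T=B$. Define
$$d(\omega)=|\partial\xi(\omega)|=|\partial\rho(\omega)|,\qquad r(\omega)=\eta+|\rho(a)|+|\rho(b)|+|\rho(v)|,$$
so that $d\le r\le C\sqrt\eta$.

*A defect forces errors.* Fix $\omega$ with $d\ge C_0\eta$, for a large constant $C_0$. Change the signs of $a,b$ so that $v\in\operatorname{cone}(a,b)$. Let $\Pi_H$ be the projection onto $H$, and let $K_\omega$ be the 6-cone of all $y$ with
$$\hat w(a)\cdot y>0,\quad\hat w(b)\cdot y>0,\quad\hat w(v)\cdot y<0,\quad|\Pi_HB^\top y|<C_1r\,|B^\top y| .$$
We claim that $\mathbb P(g\in K_\omega)\ge cd^2$ if $C_1$ is large.

Let $H'=\operatorname{span}(\hat w(a),\hat w(b))$, so that $\|Q_{H'}-Q_H\|\le C\sqrt\eta$. The vector $\hat w(v)-(a\cdot v)\hat w(a)-(b\cdot v)\hat w(b)$ has norm at most $C\sqrt\eta$, and its image under $Q_H$ has norm $d$. Hence
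$$\hat w(v)=\alpha\hat w(a)+\beta\hat w(b)+d'n,$$
where $|\alpha|,|\beta|\le2$, the unit vector $n$ is orthogonal to $H'$, and $d'\ge d-C\eta\ge d/2$.

With probability at least $cd^2$, both $\hat w(a)\cdot g$ and $\hat w(b)\cdot g$ lie in $(0,d/10)$. Independently, $g'=Q_{H'}g$ satisfies the following with probability at least $0.05$:
$$n\cdot g'<-1,\qquad|B^\top g'|\ge0.05,\qquad|\tilde\rho(a)\cdot g'|\le10|\tilde\rho(a)|,\qquad|\tilde\rho(b)\cdot g'|\le10|\tilde\rho(b)| .$$
Indeed, the first event has probability above $0.15$. The second fails with probability below $0.05$, because the component of $B^\top g'$ normal to $H$ has standard deviation at least $0.9$. The last two each fail with probability at most $0.01$.

When all these events hold, $\hat w(v)\cdot g<0.4d-0.5d<0$. Also $|g-g'|\le d$, so $|B^\top g|\ge0.04$. Finally, (5) gives $|a\cdot B^\top g|+|b\cdot B^\top g|\le Cr$. This proves the claim.

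*Double counting.* The set $\{\phi\in K_\omega\}$ has measure at least $cd^2$ and is covered by $\operatorname{Err}(a)$, $\operatorname{Err}(b)$ and $\operatorname{Err}(v)$. Put $z=B^\top\phi/|B^\top\phi|$ where this is defined. Triples with $d<C_0\eta$ have $d^2/r\le C\eta$, so
$$\mathbb E\frac{d^2}{r}\le C\eta+C\sum_{x\in\{a,b,v\}}\mathbb E\int_{\operatorname{Err}(x)}\frac{\mathbf 1\{|\Pi_Hz|<C_1r(\omega)\}}{r(\omega)}\,d\mu. \tag{6}$$

In the term indexed by $x$, let $\omega_s$ be the rotation of $\omega$ about $x$ through the angle $s$. This preserves the law of $\omega$ and the set $\operatorname{Err}(x)$, so we may average the integrand over $s$. For fixed $\omega$ and $z$, there is an $s_0$ with $|\Pi_{H_s}z|\ge|\sin(s-s_0)|$. The integrand therefore vanishes unless $|s-s_1|\le Cr(\omega_s)$ modulo $2\pi$, for some $s_1\in\{s_0,s_0+\pi\}$.

The bound of Lemma 3 also holds for $\rho$, since $\xi_M$ is $C\sqrt\eta$-Lipschitz. For such $s$ it gives
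$$|r(\omega_s)-r(\omega_{s_1})|\le C\sqrt{\eta\, r(\omega_s)}+C\eta\le\tfrac12r(\omega_s)+C\eta .$$
As $r\ge\eta$, the numbers $r(\omega_s)$ and $r(\omega_{s_1})$ are comparable. Near $s_1$, the integrand is thus at most $C/r(\omega_{s_1})$ and is supported on an interval of length $Cr(\omega_{s_1})$. Its average over $s$ is at most $C$, and (6) gives $\mathbb E[d^2/r]\le C\eta$.

By Lemma 4 and the Cauchy–Schwarz inequality,
$$\|\rho\|_{L^1}^2\le C(\mathbb Ed)^2\le C\,\mathbb E[d^2/r]\;\mathbb Er\le C\eta\,(\eta+\|\rho\|_{L^1}).$$
Hence $\|\rho\|_{L^1}\le C\eta$. ∎

**Proposition 3.** *The map $T$ of Lemma 5 satisfies $\angle(w(v),Tv)\le C\eta\log(1/\eta)$ for all $v\ne0$.*

*Proof.* Fix $v_0$ and zoom at $u=w(v_0)$. Let $J$ be the largest integer with $2^J\eta\le c$. For $j\le J$, let $T_j$ be given by Lemma 5 for the $j$-th zoomed system, with $T_0=T$.

The angle between $DT_jv$ and $T_{j+1}v$ is everywhere at most $C\sqrt{2^j\eta}$. By Lemma 1(a), the norms $|T_jv|$, $|DT_jv|$ and $|T_{j+1}v|$ are comparable after rescaling. So are the three associated distributions on directions. The $DT_j$-mean of this angle is therefore at most $C2^j\eta$, and by Lemma 1(b) so is its supremum.

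Each $T_jv_0$ makes a small angle with $u$. Hence the points $p_j=2^{-j}\chi(T_jv_0)$ satisfy $|p_{j+1}-p_j|\le C\eta$ and $|p_J|\le2^{-J}\le C\eta$. Summing gives $\angle(u,Tv_0)\le|p_0|\le C(J+1)\eta$. ∎

### A.4 Removing the dimension, proof of Theorem 2

Constants may again depend on $\kappa$. Let $\delta=C\varepsilon\log(1/\varepsilon)$, and let $w$ be as in (3).

**An almost additive map.** Fix $a_1\in\mathbb R^\ell\setminus\{0\}$. For each three-dimensional subspace $V\ni a_1$, Proposition 3 gives a map $T_V$ with $\angle(w(v),T_Vv)\le\delta$ on $V$. Normalize it by $|T_Va_1|=1$.

By Lemma 1(a), applied on $\operatorname{span}(a_1,v)$, the number $|T_Vv|$ depends on $V\ni v$ only up to a factor $1+O(\delta)$. Choose one such $V$ for each line, and set $W(v)=|T_Vv|\,w(v)$ and $W(0)=0$. Then $W(tv)=tW(v)$ for real $t$, and $|W(v)-T_Vv|\le C\delta|W(v)|$ whenever $a_1,v\in V$. Any two vectors lie in a common $V\ni a_1$, so
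$$|W(v+v')-W(v)-W(v')|\le C\delta\,(|W(v)|+|W(v')|). \tag{7}$$

Expanding in a basis and using (7) shows that $W(v)\to0$ as $v\to0$. By (7) again, $|W|$ varies by at most a factor $1+O(\delta)$ on some neighborhood of each nonzero point. Averaging $|W|$ with an even partition of unity on the sphere, we may assume that $W$ is continuous and keeps all these properties.

**Claim.** *For any nonzero $v_1,\dots,v_n$ there is a linear map $T$ with*
$$\sum_i|Tv_i-W(v_i)|^2\le C\delta^2\sum_i|W(v_i)|^2 .$$

*Proof.* Let $g\in\mathbb R^n$ be standard Gaussian. Put $f(g)=W(\sum_ig_iv_i)$ and $m_i=\mathbb E[g_if(g)]$, and rescale the $v_i$ by a common factor so that $\|f\|_{L^2}=1$. If $\sum_ic_iv_i=0$, then $\sum_ic_ig_i$ is independent of $\sum_ig_iv_i$, so $\sum_ic_im_i=0$. Hence there is a linear map $T$ with $Tv_i=m_i$.

*The function $f$ is nearly linear.* Let $\tilde g$ be an independent copy of $g$. By (7),
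$$\Big\|f\Big(\frac{g+\tilde g}{\sqrt2}\Big)-\frac{f(g)+f(\tilde g)}{\sqrt2}\Big\|_{L^2}\le C\delta .$$
Take the conditional expectation given $g$. This multiplies the degree-$j$ Hermite component of $f$ by $2^{-j/2}-2^{-1/2}$. Since $f$ is odd, we obtain
$$\Big\|f-\sum_ig_im_i\Big\|_{L^2}\le C\delta,\qquad\tfrac12\le\sum_i|m_i|^2\le1 .$$

*From probes to inputs.* Fix once and for all a subspace $V_0\ni a_1$ and a basis $a_1,a_2,a_3$ of it whose images $e_j=T_{V_0}a_j$ are orthonormal. With three further independent Gaussians $g'_j$, set
$$G=\sum_jg'_ja_j+\sum_ig_iv_i,\qquad Z=\sum_jg'_je_j+\sum_ig_im_i .$$
By (7), $\|W(G)-Z\|_{L^2}\le C\delta$. The projection of $Z$ onto $\operatorname{span}(e_1,e_2,e_3)$ has a bounded density, so $\mathbb E|Z|^{-2}\le C$. Cauchy–Schwarz gives $\mathbb E\angle(W(G),Z)\le C\delta$.

By (2) and (3), the signs of $G\cdot\psi$ and $Z\cdot\phi$ differ with probability at most $C\delta$. Now condition on the input and apply (1). The vectors
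$$\Psi=\big((a_j\cdot\psi)_j,(v_i\cdot\psi)_i\big),\qquad\Phi=\big((e_j\cdot\phi)_j,(m_i\cdot\phi)_i\big)$$
in $\mathbb R^{3+n}$ satisfy $\mathbb E\angle(\Psi,\Phi)\le C\delta$.

Given the input, $|Z\cdot\phi|\ge|\Phi|$ with probability at least $0.3$. So (2) gives $\mathbb P(|\Phi|>t|e_1\cdot\phi|)\le C\,\mathbb E|Z|/t\le C/t$. With probability at least $0.99$, we therefore have both $\angle(\Psi,\Phi)\le C\delta$ and $|\Phi|\le C|e_1\cdot\phi|$. On this event $\Omega$, dividing each vector by its first coordinate gives
$$\sum_iR_i^2\le C\delta^2,\qquad R_i=\frac{v_i\cdot\psi}{a_1\cdot\psi}-\frac{m_i\cdot\phi}{e_1\cdot\phi}. \tag{8}$$

*Back to individual probes.* Apply (8) to the family consisting of $v_i$ alone, for which $m=W(v_i)$. Together with (2), this gives an event $\Omega_i$ of probability at least $0.98$ on which
$$\Big|\frac{v_i\cdot\psi}{a_1\cdot\psi}-\frac{W(v_i)\cdot\phi}{e_1\cdot\phi}\Big|\le C\delta|W(v_i)|,\qquad\Big|\frac{(m_i-W(v_i))\cdot\phi}{e_1\cdot\phi}\Big|\ge c\,|m_i-W(v_i)| .$$
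On $\Omega\cap\Omega_i$ it follows that $|m_i-W(v_i)|^2\le CR_i^2+C\delta^2|W(v_i)|^2$. Integrate over this event, sum over $i$, and use (8):
$$\sum_i|m_i-W(v_i)|^2\le C\delta^2\Big(1+\sum_i|W(v_i)|^2\Big).$$
Since $\sum_i|m_i|^2\ge1/2$ and $\delta$ is small, this forces $\sum_i|W(v_i)|^2\ge c$. The claim follows. ∎

**One map for all probes.** Let $F\subset\{v:|W(v)|=1\}$ be a finite set containing a fixed basis. For probability weights $(p_v)_{v\in F}$, apply the claim to the nonzero vectors $\sqrt{p_v}\,v$. This gives
$$\inf_T\sum_{v\in F}p_v|Tv-W(v)|^2\le C\delta^2 .$$
By the minimax theorem, some $T$ satisfies $|Tv-W(v)|\le C\delta$ on all of $F$. For each $F$, these maps form a nonempty compact set, and the sets have the finite intersection property.

Hence one linear map $T$ satisfies $|Tv-W(v)|\le C\delta|W(v)|$ for all $v$. It is injective, and $\angle(Tv,w(v))\le C\delta$. Now (2) and (3) complete the proof. ∎

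### A.5 Arbitrary representations, proof of Theorem 1

For each unit vector $u$, the task $\operatorname{sign}(u\cdot\phi)$ provides a $v_u$ with $\operatorname{dis}(v_u\cdot\psi,u\cdot\phi)\le2\varepsilon$. We first deal with probes on $\psi$ that vanish with positive probability.

**Lemma 6.** *For every $v\in\mathbb R^\ell$, the event $N=\{v\cdot\psi=0\}$ satisfies $\min\{\mathbb P(N),1-\mathbb P(N)\}\le C_2\varepsilon$. Moreover, some unit vector $w$ satisfies $\operatorname{dis}(v\cdot\psi,w\cdot\phi)\le\mathbb P(N)+4\varepsilon$.*

*Proof.* Let $Y_u$ equal $\operatorname{sign}(v\cdot\psi)$ off $N$ and $\operatorname{sign}(u\cdot\phi)$ on $N$. The probes $v+tv_u$ with $t\downarrow0$ show that $\operatorname{err}_\psi(Y_u)\le2\varepsilon$. So some unit vector $w_u$ has $\operatorname{dis}(Y_u,w_u\cdot\phi)\le4\varepsilon$. This proves the second assertion.

Fix $u$. The labels $Y_u$ and $Y_{-u}$ differ exactly on $N$. Thus $N$ coincides, up to probability $8\varepsilon$, with $\{\phi\in K\}$, where $K=\{y:\operatorname{sign}w_u\cdot y\ne\operatorname{sign}w_{-u}\cdot y\}$.

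Since $k\ge3$, there is a unit vector $u'$ orthogonal to $w_u$ and $w_{-u}$. Let $F(y)$ equal $\operatorname{sign}(u'\cdot y)$ on $K$ and $\operatorname{sign}(w_u\cdot y)$ off $K$. Comparing with $Y_{u'}$ gives $\operatorname{dis}(F(\phi),w_{u'}\cdot\phi)\le16\varepsilon$. By roundness, $\operatorname{dis}(F(g),w_{u'}\cdot g)\le C\varepsilon$.

Write $t=u'\cdot g$ and $w_{u'}\cdot g=as+bt$, where $s,t$ are independent standard normals and $a^2+b^2=1$. Changing the sign of $t$ flips $F(g)$ exactly when $g\in K$. It flips the sign of $w_{u'}\cdot g$ exactly on the event $B=\{|as|<|bt|\}$. These two events therefore agree up to probability $C\varepsilon$.

The event $\{g\in K\}$ does not depend on $t$, so resampling $t$ changes $\mathbf 1_B$ with probability at most $C\varepsilon$. On the other hand, this probability is at least $c\min(|a|,|b|)$. To see this, let $\tilde t$ be the resampled value and assume $ab\neq0$.

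- If $|b|\le|a|$, use the event $|t|<1$, $|\tilde t|>2$, $|b/a|<|s|<2|b/a|$.
- Otherwise, use the event $|t|<|a/b|$, $|\tilde t|>2$, $1<|s|<2$.

Hence $\min(|a|,|b|)\le C\varepsilon$, and $\mathbb P(B)=\frac2\pi\arctan|b/a|$ is within $C\varepsilon$ of $0$ or $1$. The same then holds for $\mathbb P(g\in K)$, and by roundness for $\mathbb P(N)$. ∎

Let $V_0=\{v:\mathbb P(v\cdot\psi\ne0)\le C_2\varepsilon\}$. By Lemma 6 this is a subspace once $3C_2\varepsilon<1$. Put $L=V_0^\perp$. For a Gaussian vector $v\in V_0$, the events $\{v\cdot\psi\ne0\}$ and $\{\psi\notin L\}$ agree almost surely, so $\mathbb P(\psi\notin L)\le C_2\varepsilon$.

By Lemma 6, every nonzero $v\in L$ satisfies the hypothesis of Theorem 2 with error $C\varepsilon$. Projecting $v_u$ onto $L$, we may also assume that $v_u\in L$ and $\operatorname{dis}(v_u\cdot\psi,u\cdot\phi)\le C\varepsilon$.

Take orthonormal vectors $u_1,u_2,u_3$. Each of the eight sign patterns of $(u_i\cdot\phi)_i$ has probability at least $1/(8\kappa)$. So $(v_{u_i}\cdot\psi)_i$ realizes all eight patterns, the $v_{u_i}$ are linearly independent, and $\dim L\ge3$.

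Theorem 2, applied to the projection of $\psi$ onto $L$, now gives an injective map $T:L\to\mathbb R^k$. By (2), $\angle(Tv_u,u)\le C\varepsilon\log(1/\varepsilon)<\pi/2$ for every unit vector $u$, so $T$ is onto. The subspace $L$ and the map $A$ defined by $A^\top=T^{-1}$ form the required alignment. ∎

### A.6 Comparison with GULP, proof of Theorem 3

Whiten $\phi$. For unit $w$, the variable $w\cdot\phi$ has density at most $C$ and satisfies $\|w\cdot\phi\|_{L^p}\le Cp$ for $p\ge1$ [LV07].

*From GULP to accuracy.* Suppose $d_0(\phi,\alpha\psi)\le d\le1/2$. If $|w|\ge1/2$ and $\|f-w\cdot\phi\|_{L^2}\le d$, then Chebyshev's inequality gives
$$\operatorname{dis}(f,w\cdot\phi)\le\inf_{t>0}\,(Ct+d^2/t^2)\le Cd^{2/3}.$$
Hence every nonzero function in either span has disagreement at most $Cd^{2/3}$ with some nonzero function in the other. Removing the factor $\alpha$ can only reduce these disagreements.

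It also follows that $\mathbb P(\alpha=0)\le Cd^{2/3}$. So a probe $v$ with $\alpha\,v\cdot\psi=0$ a.s. has error at least $1-Cd^{2/3}$ on every task. Therefore $\Delta\le Cd^{2/3}$.

*From accuracy to GULP.* Take a $\delta$-alignment from Theorem 1 with $\delta=C\varepsilon\log(1/\varepsilon)$, and put $\psi'=A\psi\,\mathbf 1\{\psi\in L\}$. Let $S\succeq0$ have trace one, and let $\theta=\angle(S^{1/2}\phi,S^{1/2}\psi')$. Applying (1) to the probes $w=S^{1/2}g$ gives $\mathbb E\theta\le2\pi\delta$.

Choose the best gain $\alpha\ge0$ for each input, and truncate it so that $\alpha\psi'\in L^2$. By Hölder's inequality with $p=\log(1/\delta)$,
$$\inf_\alpha\mathbb E|S^{1/2}(\alpha\psi'-\phi)|^2\le\mathbb E\big[|S^{1/2}\phi|^2\min(1,\theta)\big]\le Cp^2(2\pi\delta)^{1-1/p}\le C\delta\log^2(1/\delta).$$
The objective is convex in $\alpha$ and linear in $S$. By the minimax theorem, a single gain $\alpha$ satisfies
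$$\|w\cdot(\alpha\psi'-\phi)\|_{L^2}^2\le C\delta\log^2(1/\delta)\qquad\text{for all unit }w.$$

Set $\alpha=0$ on $\{\psi\notin L\}$. The coordinates of $\alpha\psi$ and of $\alpha\psi'$ then span the same space. It has dimension at most $k$, and exactly $k$ by the last display. That display therefore bounds $d_0(\phi,\alpha\psi)^2$, the squared sine of the largest principal angle. ∎

### A.7 The logarithm is necessary, proof of Theorem 4

It suffices to obtain $\Delta\le C\varepsilon$ and then rescale $\varepsilon$. Let $e_1,\dots,e_k$ be the standard basis, let $b(t)=-\log(|t|+\varepsilon)$, and set
$$\psi=\phi+\varepsilon\,b(\phi_1)\,\phi_2\,e_1 .$$
For unit $w$, put $\theta(w)=\sqrt{1-w_1^2}$ and $v(w)=w-\varepsilon w_1b(\theta(w))\,e_2$. Since $|v(w)-w|\le\varepsilon\log(1/\varepsilon)<1$, the map $w\mapsto v(w)/|v(w)|$ is homotopic to the identity of the sphere. In particular it is onto.

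*The gap is small.* Fix $w$ and write $\theta=\theta(w)$. We have
$$v(w)\cdot\psi-w\cdot\phi=-\varepsilon w_1\phi_2\log\varrho,\qquad\varrho=\frac{|\phi_1|+\varepsilon}{\theta+\varepsilon}.$$
Condition on $w\cdot\phi=s$, so that $\phi_1=w_1s+\theta Z$ with $Z$ standard normal. Then $\varrho\le1+|Z|+|s|/\varepsilon$. Also $\varrho\ge1/2$ if $\theta\le\varepsilon$, and $\varrho\ge|Z+w_1s/\theta|/2$ otherwise.

The conditional fourth moment of $\log\varrho$ is thus at most $C\log^4(2+|s|/\varepsilon)$, and that of $\phi_2$ is at most $C(1+s^2)^2$. By the inequalities of Chebyshev and Cauchy–Schwarz,
$$\operatorname{dis}(v(w)\cdot\psi,w\cdot\phi)\le C\int\min\Big\{1,\frac{\varepsilon^2\log^2(2+|s|/\varepsilon)}{s^2}\Big\}(1+s^2)e^{-s^2/2}\,ds\le C\varepsilon .$$
Every classifier on either representation is therefore $C\varepsilon$-close to one on the other, and $\Delta\le C\varepsilon$.

*No linear map does better.* Suppose $A$ transfers all probes with error at most $\delta$. We may assume $\varepsilon\le\delta\le c$. For unit $w$, the vector $A^\top w$ is a positive multiple of some $v(w')$, and (1) gives $\angle(w,w')\le C\delta$.

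If $\theta(w)\ge1/\sqrt2$, then $b(\theta(w'))=O(1)$, so $\angle(A^\top w,w)\le C\delta$. Apply this to $(e_2\pm e_1)/\sqrt2$ and to $e_2$. As in Lemma 1, the images of the first two vectors have equal length up to a factor $1+O(\delta)$. Subtracting them gives $\angle(A^\top e_1,e_1)\le C\delta$.

For $w=e_1$, however, $\theta(w')\le C\delta$. The second coordinate of $v(w')$ then has absolute value at least $\frac\varepsilon2\log\frac1{C\delta}-C\delta$. Comparing the two bounds gives $C\delta\ge\varepsilon\log\frac1{C\delta}$, which implies $\delta\ge c\,\varepsilon\log(1/\varepsilon)$. ∎
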